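\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\p}{\partial}
\newcommand{\f}{\varphi}

\title[A converse of the multiplier rule]{A converse of the multiplier rule\\ for generic differential constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how a control system can be described by the Euler-Lagrange equations of a controlled Lagrangian of normal type, when the order of the Lagrangian, the number of auxiliary variables and the dynamic feedback are unrestricted. We prove that, for a generic smooth system of any order with $m$ controls and $n\geq m+2$ states, there is locally only one way. In any description that imposes no additional equation on the trajectories, the states Poisson commute and, on a dense open set, the equations are those of Pontryagin's Lagrangian with a feedback and a running cost. We call this the {\it Converse Multiplier Rule}. The bound is sharp: if $n=m+1$, every system with independent controls is locally dynamically equivalent to an Euler-Lagrange system. For one control and curved velocity sets we also determine, near generic points, all the systems with this last property.
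\end{abstract}

\maketitle

\section{Introduction}

In \cite{CS} Cardin and Spiro derived the Pontryagin Maximum Principle from the fact that a control system, once coupled with its adjoint equation, becomes the Euler-Lagrange system of a controlled Lagrangian. In \cite{CGS, CGS1} Cardin, Giannotti and Spiro took this variational form as their starting point and developed a theory of cost minimising problems for controlled Lagrangians of arbitrary order and of normal type. One of their aims was to do with as few auxiliary variables as possible. Yet, for a system that is not given in variational form, the only Lagrangian at their disposal remains Pontryagin's, that is, the constraints multiplied by new unknowns.

One is thus led to ask whether there are any others. There is a lot of room for them. The Lagrangian may be degenerate and of very high order, it may contain any number of hidden variables, its controls may differ from the original ones, and the original state may be an arbitrary function of all these quantities and of their derivatives. We prove that, for generic constraints with $m$ controls and $n\geq m+2$ states, this freedom produces nothing new: the multipliers are always there, possibly disguised by a change of variables. The multiplier rule says that constrained extremals solve a variational system. Our result says that a variational system which reproduces generic constraints is a system of constrained extremals.

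For $n=m+1$ the opposite happens, and every system is variational with no multipliers at all. For one control we go beyond the generic case. We show that dynamic equivalence of a system with curved velocity sets to an Euler-Lagrange system, of no matter which order, reduces near generic points to a condition of static feedback equivalence.

Let us recall what was known. Making equations variational by means of a dual system goes back to Bateman \cite{Ba}, and it underlies \cite{PBGM}. The classical inverse problem of the calculus of variations \cite{Do}, and its version with constraints \cite{BFM}, concern determined systems and Lagrangians of a prescribed order. Crouch and van der Schaft \cite{CvS} characterised Hamiltonian control systems, with given inputs and outputs, by the self-adjointness of their linearisations. Tabuada and Pappas \cite{TP} studied when a static feedback makes a system Hamiltonian. Poisson brackets compatible with underdetermined equations appear in \cite{KLS}. The study of dynamic equivalence began with Hilbert \cite{Hi} and Cartan \cite{Ca}, and its main general obstruction is the ruled manifold criterion of Rouchon \cite{Ro} and Sluis \cite{Sl}, extended by Pomet \cite{Po}. We use their argument several times. By itself it does not answer our question, since by Theorem \ref{thm:one} there are many variational systems that are not ruled. We know of no earlier result that describes the variational formulations of a system under arbitrary dynamic feedback.

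The plan is the following. Sect.\ \ref{s2} explains the problem, the strategy and the results. Sect.\ \ref{s3} and Sect.\ \ref{s4} contain the preliminaries and the definitions. In Sect.\ \ref{s5} we single out two generic properties of the constraints, from which the Converse Multiplier Rule is derived in Sect.\ \ref{s6}. Dynamic equivalence is treated in Sect.\ \ref{s7}. In Sect.\ \ref{s8} we work out two examples and indicate what remains open.

\section{An overview of the problem and of the results}\label{s2}

\subsection{The constraints and Pontryagin's Lagrangian}
Let $r,m,\kappa\geq 1$. We consider curves $x(t)=(\xi(t),\eta(t))\in\bR^m\times\bR^\kappa$ subject to
\begin{equation}\label{sys}
\xi^{(r)}=u\ ,\qquad \eta^{(r)}=\f(t,X,u)\ ,\qquad X:=(x,\dot x,\ldots,x^{(r-1)})\in\bR^n\ ,
\end{equation}
where $n=r(m+\kappa)$. Any underactuated system $x^{(r)}=g(t,X,u)$ with independent controls, i.e.\ with $\operatorname{rank}g_u=m$, takes this form locally, after a renumbering of the unknowns and a change of controls. We abbreviate \eqref{sys} as
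\begin{equation}\label{sys1}
\dot X=f(t,X,u)
\end{equation}
and call $f(t,X,\bR^m)\subset\bR^n$ the {\it velocity set} at $(t,X)$. Note that $n\geq m+2$ unless $r=\kappa=1$, that is, unless there is a single constraint and it is of first order.

Pontryagin's Lagrangian is $p\cdot(\dot X-f(t,X,u))$. It can be modified in some obvious ways: one may add canonical pairs $(w,w^*)$ and further unknowns $a$, introduce new controls $v$ through a feedback $u=\alpha$, and add a running cost $\ell$. This gives
\begin{equation}\label{pont}
p\cdot\big(\dot X-f(t,X,\alpha)\big)+w^*\cdot\dot w+\ell\ ,\qquad \alpha,\ \ell\ \text{functions of}\ (t,X,w,w^*,a,v)\ .
\end{equation}
For each $v(t)$, the Euler-Lagrange equations of \eqref{pont} are the stationarity conditions of the Lagrange problem with cost $\int(\ell+w^*\cdot\dot w)dt$ and constraint $\dot X=f(t,X,\alpha)$.

\subsection{A road map}\label{road}
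Generic impossibility results are usually proved by counting jets. Here a direct count is of no use, because the unknown Lagrangian depends on more variables than $\f$ does. We proceed in three steps.
\begin{itemize}
\item[(a)] We pass to a Hamiltonian $H(t,z,v)$ and show that the state is a function $X=\pi(t,z)$ on the phase space. The constraints become an overdetermined system of Hamilton-Jacobi equations for $H$.
\item[(b)] Each of these equations must hold along the characteristics of the others. If the $X^i$ do not commute, this imposes on the jet of $\f$ at $(t,X,u)$ as many conditions as we wish. They involve the unknown jet of $\pi$ at $(t,z)$. But if $u$ varies while $(t,z)$ is kept fixed, {\it one jet of $\pi$ has to serve for infinitely many jets of $\f$}, and for generic $\f$ it cannot.
\item[(c)] Under a dynamic feedback $u$ may itself be a function of $(t,z)$, so that it does not vary with $v$. We then make it vary by means of canonical transformations that preserve $\pi$.
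\end{itemize}

\subsection{Main results}
A {\it variational model} of \eqref{sys} is a controlled Lagrangian of normal type, together with a rule, involving finitely many derivatives, that sends its solutions to solutions of \eqref{sys}. It is {\it complete} if it imposes no further equation on $x$, and it is an {\it equivalence} if the rule has an inverse of the same kind (Definition \ref{def:model}). Our first result is Theorem \ref{thm:main}.

\medskip
\noindent{\bf Converse Multiplier Rule.} {\it Let $n\geq m+2$ and let $\f$ be generic. In every complete variational model of \eqref{sys} the functions $X^i$ Poisson commute. Near each point of a dense open set, the equations of the model are, in suitable canonical coordinates, those of a Lagrangian \eqref{pont}.}
\medskip

The generic set is one and the same for all models. As for equivalences, we prove the following local statements.
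\begin{itemize}
\item[(1)] If $n=m+1$, every system \eqref{sys} has an equivalence (Theorem \ref{thm:one}).
\item[(2)] If $n\geq m+2$, a generic system has no equivalence obtained by adding the same number of integrators to all controls and applying a static feedback. If moreover $m=1$, it has no equivalence whatsoever (Theorem \ref{thm:none}).
\item[(3)] If $m=1$ and $f_u\wedge f_{uu}\neq0$, an equivalence exists on some open set if and only if, on some open set, a static feedback transformation turns the system into Hamilton's equations for a Hamiltonian that depends on an arbitrary function $s(t)$ and on its derivatives (Theorem \ref{thm:single}).
\end{itemize}

\section{Preliminaries}\label{s3}

\subsection{Notation}
All maps are smooth and all statements are local. A {\it differential function} of some curves is a function of $t$ and of finitely many of their derivatives, and $D$ is the total derivative. Open sets of jets are defined by conditions on finitely many coordinates, and we shrink them to boxes when convenient.

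On $\bR^N$, $N$ even, we denote by $\Pi$ the standard Poisson matrix and set $\{a,b\}=a_z\cdot\Pi b_z$ and $Z_H=\Pi H_z$. In brackets and differentials, time and controls are parameters. The operator $D_Ha:=\p_ta+\{a,H\}$ satisfies
\begin{equation}\label{leib}
D_H\{a,b\}=\{D_Ha,b\}+\{a,D_Hb\}\ .
\end{equation}
We use the following classical facts (see e.g.\ \cite{LM}), all valid with smooth dependence on $t$. A symplectic form has canonical coordinates. A Poisson structure of constant rank has coordinates consisting of canonical pairs and of any given maximal system of independent Casimir functions. Independent commuting functions on a symplectic manifold are part of a canonical coordinate system. A time-dependent canonical transformation preserves the Hamiltonian form of the equations.

\subsection{Controlled Lagrangians of normal type}
A {\it controlled Lagrangian} is a function $L(t,q,\ldots,q^{(\rho)},v)$, where $\rho$ and the numbers of components of $q$ and $v$ are arbitrary. Its Euler-Lagrange expression is $E=\sum_j(-D)^j\p L/\p q^{(j)}$. Here $D$ acts on $v$ too, so that $E=0$ describes the critical curves of the action for a given $v(t)$. In \cite{CGS} the control is frozen inside $D$. The two conventions agree if the $\p L/\p q^{(j)}$, $j\geq1$, do not depend on $v$.

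As in \cite[Sect.\ 7.1]{CGS}, we require $E=0$ to be equivalent to a first order system. We give this the following precise meaning.

\begin{definition}\label{def:normal}
$L$ is {\it of normal type} if there are a system $\dot z=g(t,z,v)$, $z\in\bR^N$, and differential functions $z=\psi(t,q,\dot q,\ldots,v,\dot v,\ldots)$, $q=\chi(t,z,v,\dot v,\ldots)$ such that:
\begin{itemize}
\item[(i)] $\chi$ sends each solution of $\dot z=g$ to a solution of $E=0$, from which $\psi$ gives back $z$;
\item[(ii)] $D\psi-g(t,\psi,v)=RE$ and $q-\chi(t,\psi,v,\ldots)=SE$, where $R$ and $S$ are matrices of polynomials in $D$ whose coefficients are differential functions.
\end{itemize}
\end{definition}

Regular Lagrangians of any order are of normal type, with $\psi$ given by the Ostrogradsky variables. So is $p\cdot\dot q-H(t,q,p,v)$, for any $H$. Condition (ii) excludes artefacts such as $\lambda|\dot X-f|^2+\lambda^3$, which has the right real solutions but a vanishing linearisation.

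\begin{lem}\label{lem:ham}
If $L$ is of normal type then, after a change of the coordinates $z$ depending on $t$ only, $g=Z_H$ for some function $H(t,z,v)$.
\end{lem}

\begin{proof}
Write the first variation at fixed $v(t)$ as $\delta L=E\cdot\delta q+D\Theta$ and set $\Omega=\delta\Theta$. The pull-back of $\Omega$ by $\chi$ is a closed $2$-form $\omega$ in the variables $z$. Its coefficients may depend on $t,v,\ldots,v^{(j)}$, and by (i)
\[
\p_t\omega+\mathcal L_g\omega+\sum_{i\leq j}v^{(i+1)}\cdot\p\omega/\p v^{(i)}=0\ .
\]
Differentiating with respect to $v^{(j+1)}$ we see that $\omega$ does not depend on $v^{(j)}$. By descending induction it depends on $(t,z)$ only.

Let us show that $\omega$ is nondegenerate. Fix a solution and denote by $J$, $\psi'$, $\chi'$ the linearisations of $E$, $\psi$, $\chi$ along it. For arbitrary variations $a(t)$, $b(t)$ of $q$ we have Green's formula $D\Omega(a,b)=a\cdot Jb-b\cdot Ja$ and, by (ii),
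\begin{equation}\label{lin}
(D-g_z)\psi'b=RJb\ ,\qquad b-\chi'\psi'b=SJb\ .
\end{equation}
Let the row vector $\lambda(t)$ solve $\dot\lambda=-\lambda g_z$, and take $a=R^*\lambda$, with $R^*$ the formal adjoint. Then $D(\lambda\psi'b)=\lambda RJb=a\cdot Jb+D(BJb)$ for a linear differential operator $B$. Hence
\[
D\big(\lambda\psi'b-BJb-\Omega(a,b)\big)=b\cdot Ja\ .
\]
Integrating for compactly supported $b$ we get $Ja=0$. So the expression in parentheses is constant for every $b$ and, being a differential operator in $b$, it vanishes. By \eqref{lin}, $\psi'a$ solves $\dot\tau=g_z\tau$ and $a=\chi'\psi'a$. Taking $b=\chi'\tau$, with $\tau$ any solution of this equation, we find $\lambda\tau=\omega(\psi'a,\tau)$. Since $\lambda$ is arbitrary at any given time, $\omega$ is nondegenerate.

In time-dependent Darboux coordinates we have $\p_t\omega=0$. Hence $\mathcal L_g\omega=0$, and $g$ is locally Hamiltonian.
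\end{proof}

From now on, Lagrangians of normal type are represented by their Hamiltonians, and differential functions of their solutions are regarded as functions of $(t,z,v,\dot v,\ldots)$.

\section{Variational models and admissible Hamiltonians}\label{s4}

\begin{definition}\label{def:model}
A {\it variational model} of \eqref{sys} is a controlled Lagrangian of normal type together with a differential function $x$ of $(q,v)$ that sends each solution of $E=0$ to a solution of \eqref{sys}. The model is called:
\begin{itemize}
\item {\it effective}, if there is no open set on which all of $x,Dx,D^2x,\ldots$ are functions of $(t,z)$ alone;
\item {\it complete}, if for each $k$ the functions $t,X,u,\ldots,u^{(k)}$ of $(t,z,v,\dot v,\ldots)$ are independent on a dense set;
\item an {\it equivalence}, if $v$ has $m$ components and $(q,v)$ is in turn a differential function of $x$, the two substitutions being mutually inverse on open sets of jets of solutions.
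\end{itemize}
\end{definition}

The last notion is the usual dynamic, or Lie-B\"acklund, equivalence \cite{FLMR, Po}, with dependence on time allowed. An equivalence is complete, and a complete model is effective because $N$ is finite. The next lemma is the ruled manifold argument of \cite{Hi, Ro, Sl, Po}.

\begin{lem}\label{lem:state}
If no velocity set contains a segment then, in any variational model, $X=\pi(t,z)$ for some map $\pi$.
\end{lem}

\begin{proof}
Otherwise, let $v^{(j)}$, $j\geq0$, be the highest derivative on which $X$ depends. At some point, $DX$ is a nonconstant affine function of $v^{(j+1)}$. Varying $v^{(j+1)}$ does not change $(t,X)$, and so produces a segment in a velocity set.
\end{proof}

We can now complete step (a). Given a map $\pi(t,z)$, we set $c^{ij}=\{\pi^i,\pi^j\}$ and define, for each fixed $t$, the following functions of $(z,\zeta)\in T^*\bR^N$:
\[
V=\p_t\pi+\pi_z\Pi\zeta\ ,\qquad Y=(\pi,V^\xi)\in\bR^{n+m}\ ,\qquad \Phi=V^\eta-\f(t,Y)\in\bR^\kappa\ .
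\]
Here $V^\xi$, $V^\eta$ are the blocks of $V$ that correspond to the blocks $\xi^{(r-1)}$, $\eta^{(r-1)}$ of $X$. We say that an index $i$ is {\it lower} if $X^i$ belongs to neither of these blocks. For such an index the constraint reads $\dot X^i=X^{i^+}$ for some $i^+$, and we set $F^i=V^i-\pi^{i^+}$.

A Hamiltonian $H(t,z)$ is {\it admissible} if $\pi$ sends its trajectories to solutions of \eqref{sys1}. Since $D_H\pi=V(z,H_z)$, this means that
\begin{equation}\label{HJ}
\Phi(z,H_z)=0\ ,\qquad F^i(z,H_z)=0\quad\text{for all lower}\ i\ .
\end{equation}
The corresponding control is $u=V^\xi(z,H_z)$. In a model with $X=\pi(t,z)$, the function $H(\cdot,\cdot,v)$ is admissible for each fixed $v$.

The {\it characteristic field} of a function $G(z,\zeta)$ is $\vec G=G_\zeta\cdot\p_z-G_z\cdot\p_\zeta$. If $G$ vanishes on the graph $\zeta=H_z$, then $\vec G$ is tangent to it. We also set $\nabla_i=\pi^i_z\cdot\p_\zeta$, so that
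\begin{equation}\label{nabla}
\vec G\pi^i=\nabla_iG\ ,\qquad \nabla_iV^j=c^{ji}\ .
\end{equation}

\begin{definition}
A {\it test pair} is a pair $(G,\Phi^j)$, $1\leq j\leq\kappa$, in which either $G=F^i$ with $i$ lower, or $G=\nabla_i^k\Phi^l$ with $1\leq i\leq n$, $k\geq0$ and $l\neq j$.
\end{definition}

The point of this definition is that $G$ does not involve the component $\f^j$.

\section{Two properties of generic constraints}\label{s5}

We let $\f$ vary in $C^\infty(\bR^{1+n+m},\bR^\kappa)$, or in its subspace of maps independent of $t$, with the topology of locally uniform convergence of all derivatives. Both are Fr\'echet spaces. A property is {\it generic} if it holds on a countable intersection of dense open sets. All of our statements are valid for either choice.

We need a simple form of multijet transversality (cf.\ \cite{GG}). Let $j^K\f(t,Y)\in\bR^A$ be the list of the partial derivatives of $\f$ in the variables $Y=(X,u)$, of orders $0,\ldots,K$.

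\begin{lem}\label{lem:avoid}
Let $W$ be a manifold with $\dim W<\nu A$. Let $t:W\to\bR$, $Y_\mu:W\to\bR^{n+m}$ and $\mathsf j_\mu:W\to\bR^A$, $1\leq\mu\leq\nu$, be smooth maps, with the $Y_\mu$ pairwise distinct at each point. Then, for generic $\f$, there is no point of $W$ at which $j^K\f(t,Y_\mu)=\mathsf j_\mu$ for all $\mu$.
\end{lem}

\begin{proof}
The absence of such points in a given compact subset of $W$ is an open condition, and $W$ is a countable union of compact sets. So it suffices to prove density. Let $\mathcal Q$ be the space of $\bR^\kappa$-valued polynomials in $Y$ of degree at most $\nu(K+1)$. They interpolate arbitrary $K$-jets at any $\nu$ distinct points. Hence, for any $\f$, the equations $j^K(\f+Q)(t,Y_\mu)=\mathsf j_\mu$ define a submanifold of $W\times\mathcal Q$ of codimension $\nu A$. Its dimension is less than $\dim\mathcal Q$, so its projection to $\mathcal Q$ has measure zero and misses arbitrarily small $Q$.
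\end{proof}

\begin{prop}\label{prop:gen}
A generic $\f$ has the following two properties.
\begin{itemize}
\item[(A)] There are no point $(t,X,u)$ and no nonzero $e\in\bR^m$ such that $(e\cdot\p_u)^k\f^1(t,X,u)=0$ for all $k\geq2$. In particular, no velocity set contains a segment.
\item[(B)] For any $N$, any map $\pi$, any point $(t,z)$ and any test pair $(G,\Phi^j)$, the function $V^\xi(z,\cdot)$ takes only finitely many values on the set of those $\zeta$ at which
\begin{equation}\label{bad}
\vec GY\neq0\ ,\qquad \Phi^j=\vec G\Phi^j=\ldots=\vec G^{\,N}\Phi^j=0\ .
\end{equation}
\end{itemize}
\end{prop}

\begin{proof}
For (A), let $W$ be the set of the $(t,Y,e,\mathsf j)$ such that $e\neq0$ and the jet $\mathsf j\in\bR^A$ satisfies the equations in (A) for $2\leq k\leq K$. This is a manifold of dimension $1+n+2m+A-(K-1)$. For $K=n+2m+3$, Lemma \ref{lem:avoid} applies with $\nu=1$.

For (B), there are countably many choices of $N$ and of the indices that define a test pair, so we may fix them. By a translation we may assume $z=0$. For some $K\geq N$, the values at $(0,\zeta)$ of $Y$ and of all the quantities in \eqref{bad} are polynomial functions of three sets of variables:
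\[
\zeta\in\bR^N\ ,\qquad \mathsf p=\text{the $K$-jet of $\pi$ at $(t,0)$}\in\bR^{A'}\ ,\qquad \mathsf j=j^K\f(t,Y(0,\zeta))\in\bR^A\ .
\]
Let $\gamma(\sigma)$ be the integral curve of $\vec G$ with $\gamma(0)=(0,\zeta)$. The $N+1$ quantities $\vec G^{\,h}\Phi^j$ are the derivatives at $\sigma=0$ of
\[
(V^\eta)^j(\gamma(\sigma))-\f^j\big(t,Y(\gamma(\sigma))\big)\ .
\]
The curve $\gamma$ does not depend on $\f^j$, and $Y\circ\gamma$ is immersed if $\vec GY\neq0$. In that case these quantities form an affine function of the jet of $\f^j$ whose linear part is onto $\bR^{N+1}$.

Now take $\nu=A'+2$. Let $W$ be the set of the tuples $(t,\mathsf p,\zeta_1,\mathsf j_1,\ldots,\zeta_\nu,\mathsf j_\nu)$ such that each $(\zeta_\mu,\mathsf p,\mathsf j_\mu)$ satisfies \eqref{bad} and the points $Y_\mu=Y(0,\zeta_\mu)$ are distinct. Note that $\mathsf p$ is the same for all $\mu$. By the surjectivity just observed, $W$ is a manifold of dimension
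\[
1+A'+\nu(N+A)-\nu(N+1)=\nu A-1\ .
\]
By Lemma \ref{lem:avoid}, for generic $\f$ the function $V^\xi$ takes fewer than $\nu$ values on the set \eqref{bad}, whatever $\pi$ and $t$ are.
\end{proof}

\section{The Converse Multiplier Rule}\label{s6}

\subsection{Step (b): families of admissible Hamiltonians}

\begin{prop}\label{prop:family}
Let $n\geq m+2$ and let $\f$ satisfy {\rm(A)} and {\rm(B)}. Let $H_s(t,z)$ be a smooth one-parameter family of Hamiltonians, all admissible for the same map $\pi$. If $\{\pi,\p_sH_s\}\neq0$ at $(t_o,z_o,s_o)$, then $c(t_o,z_o)=0$.
\end{prop}

\begin{proof}
Let $u(t,z,s)$ be the control that corresponds to $H_s$. Differentiating $D_{H_s}\pi=f(t,\pi,u)$ in $s$ gives $\{\pi,\p_sH_s\}=f_u\p_su$. So $\p_su\neq0$ on a box $\cO$ around $(t_o,z_o,s_o)$. We evaluate functions of $(z,\zeta)$ on $\cO$ by setting $\zeta=\p_zH_s$. We claim that, for any test pair $(G,\Phi^j)$,
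\begin{equation}\label{star}
G=0\ \text{on}\ \cO\qquad\Longrightarrow\qquad \vec GY=0\ \text{on}\ \cO\ .
\end{equation}
Indeed, $\vec G$ is tangent to each graph $\zeta=\p_zH_s$, on which $\Phi^j$ vanishes. So all the $\vec G^{\,h}\Phi^j$ vanish on $\cO$. If $\vec GY\neq0$ at $(t,z,s)$, then the covectors $\p_zH_{s'}(t,z)$ satisfy \eqref{bad} for all $s'$ near $s$. They give infinitely many values of $V^\xi=u$, against (B).

Suppose first that $r\geq2$, and take $G=F^i$ with $i$ lower. On each graph, $\vec G$ acts as $\{\pi^i,\cdot\,\}$. So \eqref{star} gives $\{\pi^i,\pi\}=0$ and $\{\pi^i,u\}=0$. It follows that $\{\pi^i,f(t,\pi,u)\}=0$. Applying $D_{H_s}$ to $\{\pi^i,\pi\}=0$ and using \eqref{leib}, we get $\{\pi^{i^+},\pi\}=0$. Every index is either lower or of the form $i^+$, and so $c=0$.

Suppose now that $r=1$, so that $\kappa\geq2$. Then each $\nabla_i^k\Phi^l$ is the first member of a test pair. By \eqref{HJ}, \eqref{nabla}, \eqref{star} and induction on $k$, all of these functions vanish on $\cO$. Fix $i$ and split the column $(c^{ji})_j$ into its $\xi$-block $e$ and its $\eta$-block $e'$. They do not depend on $\zeta$, and hence
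\[
\nabla_i\Phi=e'-(e\cdot\p_u)\f\ ,\qquad \nabla_i^k\Phi=-(e\cdot\p_u)^k\f\quad\text{for}\ k\geq2\ .
\]
The second formula and (A) give $e=0$. The first then gives $e'=0$.
\end{proof}

\subsection{Step (c): canonical transformations that preserve the state}

\begin{lem}\label{lem:canon}
Let $H$ be admissible and let $y(t,z)$ satisfy $\{\pi,y\}=0$ identically. Near any point there is a family of admissible Hamiltonians $H_s$ with $H_0=H$ and $\p_sH_s|_{s=0}=D_Hy$.
\end{lem}

\begin{proof}
For each fixed $t$, let $\Psi_{t,s}$ be the flow of $Z_{y(t,\cdot)}$ at time $s$. It preserves $\pi(t,\cdot)$. The time-dependent canonical transformation $z\mapsto\Psi_{t,s}(z)$ sends the trajectories of $H$ to those of
\[
H_s=H\circ\Psi_{t,-s}+\int_0^s(\p_ty)\circ\Psi_{t,-\sigma}\,d\sigma\ .
\]
Corresponding trajectories have the same image under $\pi$, so $H_s$ is admissible. Finally, $\p_sH_s|_{s=0}=-\{H,y\}+\p_ty=D_Hy$.
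\end{proof}

\subsection{The main theorem}

\begin{theo}[Converse Multiplier Rule]\label{thm:main}
Let $n\geq m+2$. For generic $\f$, the following holds for every effective variational model of \eqref{sys}.
\begin{itemize}
\item[(1)] The state $X$ is a function of $(t,z)$, and $\{X^i,X^j\}=0$ for all $i,j$.
\item[(2)] Suppose that the model is complete. Near each point $(t,z,v)$ of a dense open set there are canonical coordinates $(X,p,w,w^*)$, depending on $t$ but not on $v$, in which its equations are the Euler-Lagrange equations of a Lagrangian \eqref{pont}. There are at most $m$ unknowns $a$, and their equations determine them by the implicit function theorem.
\end{itemize}
\end{theo}

\begin{proof}
Let $\f$ satisfy (A) and (B). By Lemma \ref{lem:state}, $X=\pi(t,z)$. For (1) it suffices, by continuity, to find a zero of $c$ in an arbitrary box. Since the model is effective, there is a least $k\geq0$ such that $X^{(k+1)}$ is not a function of $(t,z)$ in that box. For $i\leq k$ we have $X^{(i+1)}=\p_tX^{(i)}+\{X^{(i)},H\}$. So, for a suitable value $v_o$ and a suitable component $v^b$ of the control, the function $y_0=\p H/\p v^b|_{v_o}$ satisfies
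\[
\{X^{(i)},y_0\}\equiv0\quad\text{for}\ i<k\ ,\qquad \{X^{(k)},y_0\}\not\equiv0\ .
\]
Set $H_o=H(\cdot,\cdot,v_o)$ and $y_{l+1}=D_{H_o}y_l$. By \eqref{leib} and induction on $l$,
\[
\{X^{(i)},y_l\}\equiv0\quad\text{for}\ i+l<k\ ,\qquad \{X,y_k\}=(-1)^k\{X^{(k)},y_0\}\not\equiv0\ .
\]
There is a family of admissible Hamiltonians through $H_o$ with derivative $y_k$. If $k=0$ it is obtained by varying $v^b$. If $k\geq1$ it is given by Lemma \ref{lem:canon} with $y=y_{k-1}$. By Proposition \ref{prop:family}, $c$ vanishes wherever $\{X,y_k\}\neq0$. This proves (1).

If the model is complete, $\pi_z$ has rank $n$ on a dense open set. There, by (1), the $X^i$ are part of a canonical coordinate system $(X,p,w,w^*)$. We still denote by $H$ the Hamiltonian in these coordinates, so that $H_p=\dot X=f(t,X,u)$. On a smaller dense open set, $\p u/\p p$ has locally constant rank $m'\leq m$. Choose $m'$ components $a$ of $u$ such that $a_p$ has rank $m'$. By the rank theorem, $u=\alpha(t,X,w,w^*,a,v)$, with $\alpha_a$ injective.

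The function $\ell=p\cdot H_p-H$ satisfies $\ell_p=p\,f_u\alpha_a\,a_p$. Hence it is a function of $(t,X,w,w^*,a,v)$ too, and $\ell_a=p\,f_u\alpha_a$ at $a=a(p)$. Now regard $a$ as an independent variable and put
\[
\cH=p\cdot f(t,X,\alpha)-\ell\ .
\]
At $a=a(p)$ we have $\cH=H$ and $\cH_a=0$. Differentiating the second identity in $p$ gives $\cH_{aa}a_p=-(f_u\alpha_a)^T$. The right hand side has rank $m'$, so $\cH_{aa}$ is invertible. Thus $\cH_a=0$ is locally equivalent to $a=a(p)$. Hamilton's equations for $H$ are therefore the Euler-Lagrange equations of $p\cdot\dot X+w^*\cdot\dot w-\cH$, which is \eqref{pont}.
\end{proof}

\begin{rem}
In \cite{CGS} the role of the Pontryagin function is played by $-L$. For the Lagrangian in (2) this is the classical function $p\cdot f-\ell$, up to terms free of $a$ and $v$. Note also that, by (1), adding an arbitrary function of $(t,X)$ to the Hamiltonian of an effective model never destroys the constraints.
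\end{rem}

\section{Dynamic equivalence with Euler-Lagrange systems}\label{s7}

\subsection{A single constraint of first order}

\begin{lem}\label{lem:complete}
Consider a system $\dot w=Z_h$ with $h=h(t,w,s,\dot s,\ldots,s^{(j)},v')$, in which the scalar $s(t)$ and the vector $v'(t)$ are arbitrary. It is dynamically equivalent to an Euler-Lagrange system of normal type, in which the $w$ keep their brackets.
\end{lem}

\begin{proof}
Add canonical pairs $(s_i,p_i)$, $0\leq i\leq j$, and a control $v''$, and take
\[
H=h(t,w,s_0,\ldots,s_j,v')+\sum_{i<j}p_is_{i+1}+\tfrac12p_j^2-v''s_0\ .
\]
Set $s=s_0$. Besides $\dot w=Z_h$, Hamilton's equations merely express $s_1,\ldots,s_j$, $p_j,\ldots,p_0$ and $v''$, in this order, as differential functions of $(w,s,v')$.
\end{proof}

\begin{theo}\label{thm:one}
Let $n=m+1$. For every $\f$, near every point $(t_o,X_o,u_o)$, the system \eqref{sys} has an equivalence in which the $X^i$ do not commute.
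\end{theo}

\begin{proof}
The system is $\dot\eta=\f(t,X,\dot\xi)$, with $\eta$ scalar. Let $m$ be odd, and declare $(\eta,\xi^1)$, $(\xi^2,\xi^3),\ldots,(\xi^{m-1},\xi^m)$ to be canonical pairs. Hamilton's equations read $\dot\eta=H_{\xi^1}$ and $\dot\xi=MH_{z'}$, where $z'=(\eta,\xi^2,\ldots,\xi^m)$ and $M$ is a constant invertible matrix. The Cauchy problem
\[
H_{\xi^1}=\f(t,X,MH_{z'})\ ,\qquad H|_{\xi^1=\xi^1_o}=z'\cdot M^{-1}v
\]
is noncharacteristic. So it has a local solution, which is smooth in the parameters $(t,v)$ near $(t_o,u_o)$. On the initial hypersurface $u=MH_{z'}$ equals $v$. Hence $v\mapsto u$ is an invertible static feedback, and it turns the system into $\dot X=Z_H$.

If $m$ is even, set $s=\xi^m$ and apply the same construction to $w=(\eta,\xi^1,\ldots,\xi^{m-1})$, with $s$ and $\dot s$ as further parameters. Lemma \ref{lem:complete} concludes the proof.
\end{proof}

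\subsection{Uniform equivalences}
We call an equivalence {\it uniform} if, for some $k\geq0$, the functions $t,X,u,\ldots,u^{(k-1)}$ are coordinates on the space of the $(t,z)$ and the matrix $\beta=\p u^{(k)}/\p v$ is invertible. This means that the system becomes Hamiltonian by a static feedback, after $k$ integrators have been added to each control. The following fact is essentially due to Cartan \cite{Ca}.

\begin{lem}\label{lem:cartan}
Let $m=1$ and suppose that no velocity set contains a segment. Then any equivalence is uniform near each point of a dense open set.
\end{lem}

\begin{proof}
By Lemma \ref{lem:state}, $X=\pi(t,z)$. In a given box, let $k$ be the least integer such that $u^{(k)}$ is not a function of $(t,z)$. It is then a function of $(t,z,v)$, and we shrink the box so that $\beta\neq0$. The variable $v^{(i)}$ first appears in $u^{(k+i)}$, with $\p u^{(k+i)}/\p v^{(i)}=\beta$. By assumption $z=\Gamma(t,X,u,\ldots,u^{(K)})$ for some $\Gamma$ and $K$. If $K\geq k$, differentiating in $v^{(K-k)}$ shows that $\Gamma$ does not depend on $u^{(K)}$. So we may take $K=k-1$, and $\Gamma$ is inverse to $z\mapsto(X,u,\ldots,u^{(k-1)})$.
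\end{proof}

Given a uniform equivalence, fix a value $v_o$ and write $D_o$ for $D_{H(\cdot,\cdot,v_o)}$. Define $\bR^m$-valued functions of $(t,z)$ by $y_0=H_v|_{v_o}$ and $y_{l+1}=D_oy_l$. Let $\cY_l$ be the span of the differentials of the components of $y_0,\ldots,y_l$, with $\cY_{-1}=0$, and let $\cM$ be the span of the $dX^i$. Orthogonality of covectors refers to the pairing $\langle da,db\rangle=\{a,b\}$.

\begin{lem}\label{lem:flag}
For a uniform equivalence, the components of $y_0,\ldots,y_k$ are independent and
\begin{equation}\label{flag}
\cM=\cY_{k-1}^\perp\ ,\qquad \{X,y_k\}=(-1)^kf_u\beta\quad\text{at}\ v=v_o\ .
\end{equation}
The brackets $c^{ij}$ are functions of $(t,X)$. If no velocity set contains a segment, they do not all vanish identically.
\end{lem}

\begin{proof}
For $k=0$ all is clear, so let $k\geq1$. For any function $a(t,z)$ we have $\{a,y_0\}=\p_v(Da)|_{v_o}$. Thus $y_0$ commutes with $X,u,\ldots,u^{(k-2)}$, while $\{u^{(k-1)},y_0\}=\beta$. By \eqref{leib} and induction, for $l\leq k-1$ the function $y_l$ commutes with $X$ and with the $u^{(i)}$, $i<k-1-l$, while $\{u^{(k-1-l)},y_l\}=(-1)^l\beta$. One more step gives the second formula in \eqref{flag}. These relations are triangular, so $y_0,\ldots,y_k$ are independent. Since $N=n+mk$, we get $\cM=\cY_{k-1}^\perp$. By the Jacobi identity $c^{ij}$ commutes with $y_0,\ldots,y_{k-1}$, and so it is a function of $(t,X)$.

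If $c\equiv0$, then $\cM\subset\cM^\perp=\cY_{k-1}$. So $X$ is a function of $(t,y_0,\ldots,y_l)$, with $l\leq k-1$ minimal. At some point $D_oX$ is a nonconstant affine function of $y_{l+1}$, and varying $y_{l+1}$ gives a segment in a velocity set.
\end{proof}

\begin{theo}\label{thm:none}
Let $n\geq m+2$. For generic $\f$, the system \eqref{sys} has no uniform equivalence on any open set. If $m=1$, it is not dynamically equivalent, on any open set, to an Euler-Lagrange system of normal type of any order.
\end{theo}

\begin{proof}
Theorem \ref{thm:main} gives $c\equiv0$. For a uniform equivalence this is excluded by (A) and Lemma \ref{lem:flag}. The second claim follows from Lemma \ref{lem:cartan}.
\end{proof}

\subsection{Systems with one control}
We now drop the genericity assumption. A {\it static feedback transformation} is a local diffeomorphism $(t,X,u)\mapsto(t,\tilde X(t,X),\tilde u(t,X,u))$.

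\begin{theo}\label{thm:single}
Let $m=1$, and let $\cO$ be an open set of points $(t,X,u)$ on which $f_u\wedge f_{uu}\neq0$. The following are equivalent.
\begin{itemize}
\item[(1)] On some open set of jets over $\cO$, the system \eqref{sys1} is dynamically equivalent to an Euler-Lagrange system of normal type.
\item[(2)] On some open subset of $\cO$, a static feedback transformation brings it to the form
\begin{equation}\label{nf}
\dot w=Z_h\ ,\quad h=h(t,w,s_0,\ldots,s_j)\ ,\qquad \dot s_i=s_{i+1}\quad(0\leq i<j)\ ,
\end{equation}
for some $j\geq0$, with state $(w,s_0,\ldots,s_{j-1})$ and control $s_j$.
\end{itemize}
\end{theo}

\begin{proof}
By Lemma \ref{lem:complete}, (2) implies (1). Assume (1). We shrink the domain freely. By Lemma \ref{lem:cartan} the equivalence may be taken to be uniform. If $k=0$ we have \eqref{nf} with $j=0$, so let $k\geq1$. Then $D_o$ agrees with $D$ on functions of $(t,X)$.

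By Lemma \ref{lem:flag}, $c$ is a time-dependent Poisson structure on the space of the $X$, with kernel $\cK=\cM\cap\cY_{k-1}$. This is also the kernel of the pairing restricted to $\cY_{k-1}$. We may assume that $\cK$ has constant rank $j$, so that it is spanned by the differentials of Casimir functions, and that all the $\cK\cap\cY_l$ have constant rank.

\smallskip
\noindent{\it The case $j=0$.} Choose canonical coordinates $w(t,X)$. Then $w,y_0,\ldots,y_{k-1}$ are coordinates on the phase space, and $\dot w=g(t,w,y_0,\ldots,y_{k-1})$ for some $g$. Apply $D_o$ to the constants $\{w^a,w^b\}$. Since the $y_l$, $l<k$, commute with $w$, we get $g_w\Pi+\Pi g_w^T=0$. So $g$ is Hamiltonian in $w$ for each fixed value of the $y_l$. As $du\notin\cM$, we have $\p u/\p y_l\neq0$ for some $l$. Freezing the other $y$'s and calling this one $s_0$, we obtain a static feedback $u=u(t,w,s_0)$ that gives \eqref{nf}.

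\smallskip
From now on $j\geq1$. We let $D_o$ act on $1$-forms by $D_o(a\,db)=D_oa\,db+a\,dD_ob$. By \eqref{leib} it is a derivation of the pairing. The {\it degree} of a form in $\cY_k$ is the least $l$ such that the form lies in $\cY_l$.

\smallskip
\noindent{\it The kernel is generated by one form.} Let $\theta_0$ be a nowhere vanishing section of $\cK$ of least degree $\delta$, and set $\theta_i=D_o^i\theta_0$. For $i\leq k-\delta$ the form $\theta_i$ has degree $\delta+i$. For $i\leq k-1-\delta$ it is orthogonal to $\cY_{k-1-i}\supset\cY_\delta$. So
\[
\cY_{k-1}=\cY_{\delta-1}\oplus\operatorname{span}(\theta_0,\ldots,\theta_{k-1-\delta})
\]
is an orthogonal decomposition. Since $\cK\cap\cY_{\delta-1}=0$, the kernel $\cK$ lies in the second summand. Let $i\leq k-1-\delta$ be the largest index such that $\theta_0,\ldots,\theta_i$ are sections of $\cK$. If $i<k-1-\delta$, then $\theta_{i+1}\perp\cY_{k-2}$ and we may assume that $\varrho=\langle\theta_{i+1},dy_{k-1}\rangle\neq0$. By induction on $l$,
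\[
\theta_{i+1+l}\perp\cY_{k-2-l}\ ,\qquad \langle\theta_{i+1+l},dy_{k-1-l}\rangle=(-1)^l\varrho\ .
\]
So a combination of the $\theta$'s whose last nonzero term is $\theta_{i+1+l}$ is not orthogonal to $dy_{k-1-l}$, and is not in $\cK$. In all cases $i=j-1$ and $\cK=\operatorname{span}(\theta_0,\ldots,\theta_{j-1})$.

\smallskip
\noindent{\it The Casimir functions form a chain.} Set $I_i=\operatorname{span}(\theta_0,\ldots,\theta_i)$. We show by descending induction that $I_i$ is spanned by exact forms for $i\leq j-1$. This is true for $I_{j-1}=\cK$. Suppose that $i\geq1$ and that $I_i$ is spanned by the differentials of $a=(a^0,\ldots,a^i)$. Then $a$ is a function of $(t,y_0,\ldots,y_{\delta+i})$, with $\p a/\p y_{\delta+i}\neq0$. The differentials of $a$ and $D_oa$ span $I_{i+1}$, which has rank $i+2$. Hence, for fixed $(t,a)$, the vector $D_oa$ ranges over a regular curve.

Varying $y_{\delta+i+1}$ alone, which is possible because $\delta+i+1\leq k$, we see that this curve is a segment with direction $\p a/\p y_{\delta+i}$. So this direction depends only on $(t,a)$, and defines a line field on the space of the $a$. The differentials of $i$ independent first integrals of this line field lie in $I_i$ and have degree less than $\delta+i$. Therefore they span $I_{i-1}$.

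We conclude that $I_0$ is spanned by some $ds_0$. With $s_i=D_o^is_0$, the functions $s_0,\ldots,s_{j-1}$ are independent Casimir functions of $(t,X)$, and $\dot s_i=s_{i+1}$ for $i<j$. The function $s_j$ depends only on $(t,X,u)$, and $ds_j\in\cY_k\setminus\cK$. By \eqref{flag},
\begin{equation}\label{par}
\{X,s_j\}=(-1)^k\beta\,\frac{\p s_j}{\p y_k}\,f_u\ .
\end{equation}

\noindent{\it The normal form.} Suppose that $s_j$ does not depend on $u$. Then $ds_j\in\cM\setminus\cK$, so that $ds_j\notin\cY_{k-1}$ and the factor in front of $f_u$ in \eqref{par} is not zero. The left hand side of \eqref{par} is now a function of $(t,X)$. So the direction of $f_u$ does not depend on $u$, against the hypothesis. We may therefore assume that $\p s_j/\p u\neq0$ and take $s_j$ as the new control.

Complete $s_0,\ldots,s_{j-1}$ by canonical pairs $w(t,X)$ and write $\dot w=g(t,w,s_0,\ldots,s_j)$. By \eqref{par}, $\{w,s_j\}$ is proportional to $g_{s_j}$. Applying $D_o$ to the constants $\{w^a,w^b\}$ we find
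\[
0=(g_w\Pi+\Pi g_w^T)^{ab}+g^a_{s_j}\{s_j,w^b\}+\{w^a,s_j\}g^b_{s_j}\ .
\]
The last two terms cancel. So $g$ is Hamiltonian in $w$, which is \eqref{nf}.
\end{proof}

\section{Two examples and some concluding remarks}\label{s8}

\subsection{Two systems with three states and one control}
Hilbert \cite{Hi} showed that the solutions of $\dot\eta=\ddot\xi^{\,2}$ cannot be parametrised by an arbitrary function and its derivatives. The equation is nonetheless variational. It has the form \eqref{nf} with $w=(\xi,\eta)$, $\{\xi,\eta\}=1$, $j=1$ and $h=s_0\eta-s_1^2\xi$. Its states do not commute. So genericity cannot be dropped from Theorem \ref{thm:main}, even if the velocity sets are curved.

On the other hand, the system
\begin{equation}\label{ex}
\dot x_1=u\ ,\qquad \dot x_2=u^2\ ,\qquad \dot x_3=\sigma:=\sin u+x_1u^4+x_3u^5
\end{equation}
is not dynamically equivalent, on any open set, to an Euler-Lagrange system of normal type. Suppose it were. By Lemmas \ref{lem:cartan} and \ref{lem:flag}, on some open set the $c_{ij}=\{x_i,x_j\}$ would be functions of $(t,x)$, not all zero. Contract the identity $Dc_{ij}=\{\dot x_i,x_j\}+\{x_i,\dot x_j\}$ with the covectors $(-2u,1,0)$ and $(-\sigma_u,0,1)$, which annihilate $f_u$. We get
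\[
Dc_{23}+\sigma_uDc_{12}-2uDc_{13}=-u^4c_{12}+u^5c_{23}-2u^6c_{13}\ .
\]
For fixed $(t,x)$, the left hand side is a linear combination of the functions
\[
1,\ \ u,\ \ u^2,\ \ u^3,\ \ \sigma,\ \ u\sigma,\ \ \sigma_u,\ \ u\sigma_u,\ \ u^2\sigma_u,\ \ \sigma\sigma_u\ .
\]
At $x=0$ these ten functions, together with $u^4,u^5,u^6$, are linearly independent. Their Wronskian is analytic in $(x,u)$, so they are independent on every interval for a dense set of points $x$. Hence $c\equiv0$, a contradiction.

\subsection{Concluding remarks}
The presence of controls is essential for Theorem \ref{thm:main}. If $n$ is even and a curve $u(t)$ is fixed, the initial values $z$ of $X$ obey Hamilton's equations with $H=0$. This is a model in which the states do not commute, but it is not effective.

The curvature assumption in Theorem \ref{thm:single} is a normalisation. If $f_u\neq0$ and $f_u\wedge f_{uu}\equiv0$, the velocity sets are segments. Straightening their directions exhibits the system as one with fewer states, to which an integrator has been added. Near generic points, this procedure ends either with a system to which the theorem applies, or with a chain of integrators and a separate, possibly empty, system without controls.

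Two questions are not settled here. First, for $m\geq2$ Theorem \ref{thm:none} excludes only uniform equivalences. Any other equivalence of a generic system with $n\geq m+2$ would have to be of the form \eqref{pont}, with multipliers that are differential functions of the trajectory. We expect this to be impossible, but we have not proved it. Second, our proof of the Converse Multiplier Rule exploits the nonlinear dependence of $\f$ on $u$. It does not apply to systems that are generic only among those affine in the controls, such as linear nonholonomic constraints.

\end{document}
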